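\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{K-means Clustering from One Linear Measurement per Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the most extreme linear compression of a large data set: each sample is replaced by one number, its inner product with an independent Gaussian vector. We prove that this suffices for K-means. For arbitrary data in the unit ball of $\R^p$, with $n\ge p^{O(1)}(K/(\eps\delta))^{O(1/\eps^2)}$ samples, these numbers determine centers whose average cost is at most $(1+\eps)\OPT+\delta$. No generative model or separation is assumed. For fixed $\eps$, the decoder builds in polynomial time a summary that preserves the distribution of distances to every set of $K$ centers, and any clustering algorithm can be run on it. The exponent $1/\eps^2$ is nearly optimal. Every data-oblivious linear scheme that keeps $m$ numbers per sample needs $m+\log n\ge\eps^{-2+o(1)}\log K$. Thus the Johnson--Lindenstrauss cost $\eps^{-2}\log K$ can be moved entirely from the number of measurements to the logarithm of the number of samples, but it can hardly be reduced.
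\end{abstract}

\section{Introduction}

K-means clustering is a basic tool of unsupervised analysis, and on large data sets it is often run on a compressed copy of the data. The standard compression multiplies every sample by the same random matrix with $m$ rows. For a $(1+\eps)$-approximation it suffices to take $m=O(\eps^{-2}\log(K/\eps))$ \cite{MMR}. This bound does not improve as more data are collected.

Pourkamali-Anaraki and Becker \cite{PB} compress each sample with its own random operator. They precondition the data and then keep $m$ independently chosen entries of each sample. Errors now average out across samples, so a large $n$ compensates for a small $m$. They prove this for the mean and the covariance matrix. For K-means they bound the error of one center update for a given assignment, which does not control the cost of the final centers. This leaves the question of whether K-means itself behaves like the mean. Can more samples replace more measurements, and at what rate?

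We answer both parts. One measurement per sample is enough, on worst-case data, and the rate of exchange is exponential. Unlike the mean and the covariance, the K-means cost is not a polynomial in the data, and one number is far too little to assign a sample to a cluster. Our decoder therefore assigns no samples. It \emph{simulates} a noisy Johnson--Lindenstrauss projection of a random sample, although no such projection was recorded, and outputs the conditional mean and variance of the sample given that projection.

Section~\ref{sec:related} reviews related work, and Section~\ref{sec:prelim} analyzes the process to be simulated. Sections~\ref{sec:subspace} and~\ref{sec:moments} construct the two estimators that the simulation needs. Section~\ref{sec:kmeans} gives the algorithm and its guarantee, and Section~\ref{sec:lower} gives the lower bound.

\subsection{Setup}

The data $x_1,\dots,x_n$ are arbitrary fixed points of the unit ball of $\R^p$, and $\mu$ is their empirical distribution. The decoder receives
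\[
(g_i,y_i),\qquad y_i=\ip{g_i}{x_i},\qquad g_1,\dots,g_n\ \text{independent }\mathcal N(0,I_p).
\]
Up to a factor $\sqrt p$, the number $y_i$ is one entry of $HD_ix_i$, with $H$ a Hadamard matrix and $D_i$ diagonal. This is the scheme of \cite{PB} with $m=1$, except that the diagonal is Gaussian and is redrawn for every sample.

We write $\|\cdot\|$ for the Euclidean, $L^2$ or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. For a set $C$ of at most $K$ centers, let
\[
d(x,C)=\min_{c\in C}\|x-c\|^2,\qquad J(C)=\int d(x,C)\,d\mu,\qquad \OPT=\min_C J(C).
\]
The decoder returns a list of pairs $(v,h)$, with $v$ in the unit ball and $h\in[0,1]$. Let $\nu$ be the uniform distribution on the list. We call the list a \emph{$(K,\eps,\delta,\rho)$-summary} if, for every such $C$ and every $t\ge0$,
\begin{equation}\label{eq:summary}
\begin{aligned}
\mu\{d(x,C)\le t\}&\le\nu\{d(v,C)+h\le(1+\eps)t+\rho^2\}+\delta,\\
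\nu\{d(v,C)+h\le t\}&\le\mu\{d(x,C)\le(1+\eps)t+\rho^2\}+\delta.
\end{aligned}
\end{equation}
Throughout, $\eps,\delta\in(0,1/2]$, $\rho\in(0,1]$, and
\[
\Gamma=\frac{K\log_2(2/\rho)}{\eps\delta}.
\]
A \emph{measurement} of $\mu$ is a pair $(g,\ip gx)$ with independent $g\sim\mathcal N(0,I_p)$ and $x\sim\mu$. We count operations on real numbers, including elementary functions and Gaussian or uniform draws. A Hermitian eigendecomposition counts as polynomially many operations.

\subsection{Contributions}

Our main result is Theorem~\ref{thm:main}. If $n\ge n_0=p^{O(1)}\Gamma^{O(1/\eps^2)}$, a summary can be computed from the $n$ measurements in $n_0$ operations. The resolution $\rho$ enters only through its logarithm, so clusters may be exponentially small compared with the distances between them. By Corollary~\ref{cor:kmeans}, any $\alpha$-approximation algorithm for K-means then yields centers with
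\[
J(\widehat C)\le\alpha\big((1+\eps)^2\OPT+14\delta\big).
\]
To our knowledge, no near-optimal K-means guarantee for arbitrary data was previously known with a constant number of linear measurements per sample and a number of samples polynomial in $p$ and $K$.

Theorem~\ref{thm:lower} shows that $m+\log n=\Omega(\eps^{-2+\beta}\log K)$ is necessary for every fixed $\beta>0$. It holds for shared projections, for the scheme of \cite{PB}, and for all other data-oblivious linear schemes, with no limit on computation.

These are results about what is possible. The absolute constants in our exponents are very large, and the algorithm is not practical as it stands.

\section{Related Work}\label{sec:related}

Independent projections of different samples have mainly been analyzed for means, covariances and principal components \cite{QH,AKS,PB}. By the Cram\'er--Wold theorem, one-dimensional projections determine the whole distribution. The corresponding statistical model is regression with random coefficients \cite{BH}. Recovering an arbitrary distribution takes a number of samples exponential in $p$, even from uncompressed data. We recover only the part that clustering objectives depend on.

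\subsection{Comparison with dimensionality reduction and coresets}

The dimension needed for a shared projection was reduced in a series of papers, including \cite{BZMD,CEMMP,MMR}. These methods return a partition. Ours returns centers in the original space. Coresets with an additive offset, or with an extra coordinate for each point, appear in \cite{FSS,SW}. Refining a region until it holds little mass is the idea of \cite{FS}. All these coreset constructions have access to the points themselves.

\subsection{Comparison with mixtures of linear regressions}

If $\mu$ has only $K$ atoms, so that $\OPT=0$, its measurements form a noiseless mixture of linear regressions. After the subexponential algorithm of \cite{CLS} and the results of Diakonikolas and Kane \cite{DK20,DK25}, Cao, Qi and Wang \cite{CQW} recently learned such mixtures in polynomial time, also under Gaussian label noise of a common variance. Without noise they recover the atoms exactly, which is stronger than our conclusion in that case. Their method uses the fact that the relevant moment matrices have rank at most $K$. Our $\mu$ is arbitrary, and these matrices have no rank bound.

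Several of our tools come from this area. Growing a small space of high-order features one factor at a time is due to Liu and Li \cite{LL} and was generalized in \cite{DK25}, which also learns finite positive combinations of cosines. Bounded functions of the label and tensor trains \cite{Ose} are used in \cite{CQW}. Section~\ref{sec:subspace} is a version of this method that needs no rank bound. The process in Section~\ref{sec:prelim} is a discrete, projected form of stochastic localization \cite{Eldan}. Using denoised points as warm starts at the next noise level follows Gatmiry, Kelner and Lee \cite{GKL}. We also use random Fourier features \cite{RR}. The lower bound rests on a theorem of Sherstov \cite{She}.

\section{Preliminaries}\label{sec:prelim}

We first describe the process that the decoder will simulate. Fix integers $M\ge12$ and $L\ge1$, and scales $r_j=2^{-j}r_0$ for $0\le j\le L$. Let $x\sim\mu$, let $G$ be an $M\times p$ standard Gaussian matrix, and let $\xi_0,\dots,\xi_L\sim\mathcal N(0,I_M)$, all independent. Define
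\[
z_L=Gx+r_L\xi_L,\qquad z_j=z_{j+1}+\sqrt3\,r_{j+1}\xi_j .
\]
Thus $z_j$ is $Gx$ plus $\mathcal N(0,r_j^2I_M)$ noise. Suppressing the dependence on $G$, put
\[
\kappa_j(x,z)=\exp\Big(-\frac{\|Gx-z\|^2}{2r_j^2}\Big),\qquad f_j(z)=\int\kappa_j(x,z)\,d\mu(x)\in(0,1].
\]
Given $G$, the density of $z_j$ is $(2\pi r_j^2)^{-M/2}f_j$. Given $(G,z_j)$, the law of $x$ is $\kappa_j(\cdot,z_j)\mu/f_j(z_j)$. Let
\[
v_j=\E[x\mid G,z_j],\qquad h_j=\E[\|x-v_j\|^2\mid G,z_j].
\]
The first lemma shows that $z_1,z_2,\dots$ can be generated from the functions $f_j$ without knowing $x$.

\begin{lem}\label{lem:reject}
Condition on $(G,z_0,\dots,z_j)$, and propose $z'=z_j+\sqrt3\,r_{j+1}\xi$ with a fresh standard Gaussian $\xi$. For every fixed $x'$,
\begin{equation}\label{eq:conv}
\E\,\kappa_{j+1}(x',z')=2^{-M}\kappa_j(x',z_j).
\end{equation}
Accept the proposal with probability $f_{j+1}(z')$. Then acceptance has probability $2^{-M}f_j(z_j)$, and an accepted proposal has the conditional law of $z_{j+1}$. Moreover, $f_{j+1}(z_{j+1})<\theta$ has conditional probability at most $2^M\theta/f_j(z_j)$.
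\end{lem}
\begin{IEEEproof}
Equation \eqref{eq:conv} is a Gaussian integral, and integrating it against $\mu$ gives the acceptance probability. Given $G$, the sequence $z_L,\dots,z_0$ is a Markov chain, and hence so is its reversal. By Bayes' rule, $z_{j+1}$ has density $2^Mf_{j+1}(\cdot)/f_j(z_j)$ with respect to the law of $z'$. The remaining claims follow.
\end{IEEEproof}

The next lemma has three parts. The pair $(v_j,h_j)$ predicts the distance from $x$ to any fixed point. If $f_j(z_j)$ is small, the scale $r_j$ is already below that distance. If $f_j(z_j)$ is not small, the conditional law of $x$ is concentrated within $O(r_j)$ of $v_j$.

\begin{lem}\label{lem:process}
For every $j$, every fixed $c\in\R^p$, $a\in(0,1/4]$ and $\theta>0$,
\begin{align}
&\P\Big\{\big|\|v_j-c\|^2+h_j-\|x-c\|^2\big|>8a\big(\|x-c\|^2+r_j^2\big)\Big\}\le\frac4a\,e^{-Ma^2/64},\label{eq:dist}\\
&\P\{\|x-c\|\le r_j\ \text{and}\ f_j(z_j)<\theta\}\le2^{-8M}+16^M\theta,\label{eq:light}\\
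&\E\int\|x'-v_j\|^M\kappa_j(x',z_j)\,d\mu(x')\le r_j^M.\label{eq:heavy}
\end{align}
\end{lem}
\begin{IEEEproof}
Given $x$, the vector $z_j-Gc$ is $\mathcal N(0,(\|x-c\|^2+r_j^2)I_M)$. Let $b=\|z_j-Gc\|^2/M$. Then $Y=(\|x-c\|^2+r_j^2)/b$ has the law of $M/\chi^2_M$. Since $b$ is a function of $(G,z_j)$,
\[
\overline Y:=\E[Y\mid G,z_j]=\big(\|v_j-c\|^2+h_j+r_j^2\big)/b .
\]
Theorem~\ref{thm:gauss} gives $\E(Y-1)^2\le1$ and $\P\{|Y-1|>a\}\le2e^{-Ma^2/32}$. By the Jensen and Cauchy--Schwarz inequalities,
\[
\E(|\overline Y-1|-a)_+\le\E(|Y-1|-a)_+\le\sqrt2\,e^{-Ma^2/64}.
\]
So, except with the probability in \eqref{eq:dist}, both $Y$ and $\overline Y$ are within $2a$ of $1$. In that case $|\overline Y-Y|\,b\le4ab\le8a(\|x-c\|^2+r_j^2)$. This proves \eqref{eq:dist}.

If $\|x-c\|\le r_j$, then $z_j$ lies outside the ball of radius $8r_j\sqrt M$ around $Gc$ with probability at most $\P\{\chi_M^2>32M\}\le2^{-8M}$. This ball has volume at most $(128\pi er_j^2)^{M/2}$. Given $G$, the probability that $z_j$ lies in it and $f_j(z_j)<\theta$ is therefore at most $(64e)^{M/2}\theta\le16^M\theta$. This proves \eqref{eq:light}.

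Finally, $\|x'-v_j\|^M\le\E[\|x'-x\|^M\mid G,z_j]$, so we may replace $v_j$ by $x$ in \eqref{eq:heavy}. The claim then follows from
\[
\E[\kappa_j(x',z_j)\mid x]=\big(2+\|x'-x\|^2/r_j^2\big)^{-M/2}.
\]
\end{IEEEproof}

\section{The Subspace Estimator}\label{sec:subspace}

To evaluate $f_j$ we need the characteristic function of $\mu$ on the row space of $G$, where we have no measurements. We show that weighted characteristic functions lie close to a small subspace, and that this subspace can be learned. In this section and the next, $\mu$ is any probability distribution on $\R^p$.

Let $\gamma_a$ be the standard Gaussian measure on $\R^a$. Fix $\lambda>0$, and let $e_x(u)=e^{i\lambda\ip ux}$. This is a unit vector of the complex space $L^2(\gamma_p)$. Splitting the coordinates after the $a$-th gives $e_x=e_{x_{\le a}}\otimes e_{x_{>a}}$.

\begin{thm}\label{thm:subspace}
Let $\ell\ge1$ be an integer. With $\mathrm{poly}(p,2^\ell)$ independent measurements and operations, one can construct a random subspace $V\subset L^2(\gamma_p)$ of dimension at most $4^\ell$ with the following property. For every bounded measurable $\chi:\R^p\to\R$, the function $\Psi=\int\chi(x)e_x\,d\mu(x)$ satisfies
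\begin{equation}\label{eq:subspace}
\E\|\Psi-\Pi_V\Psi\|^2\le3p\,2^{-\ell}\int\chi(x)^2e^{\lambda^2\|x\|^2}d\mu(x),
\end{equation}
where $\Pi_V$ is the orthogonal projection onto $V$. An orthonormal basis of $V$ can be evaluated at any point in $\mathrm{poly}(p,2^\ell)$ operations.
\end{thm}
\begin{IEEEproof}
Put $k=4^\ell$, and let $\mathcal P\subset L^2(\gamma_1)$ be the polynomials of degree less than $\ell$. Starting from $V_0=\mathbb C$, we construct subspaces
\[
V_a\subset W_a:=V_{a-1}\otimes\mathcal P\subset L^2(\gamma_a),\qquad\dim V_a\le k,
\]
and take $V=V_p$. Products of the basis of $V_{a-1}$ with normalized Hermite polynomials form an orthonormal basis $(\phi_s)$ of $W_a$. Define
\[
b(x)=\big(\ip{e_{x_{\le a}}}{\phi_s}\big)_s,\qquad \omega(x)=e^{-\lambda^2\|x_{>a}\|^2},\qquad S=\int\omega(x)\,b(x)b(x)^*\,d\mu .
\]
The matrix $S$ is positive semidefinite, has trace at most $1$, and has order at most $k\ell$.

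Take a measurement $(g,y)$ and a fresh standard Gaussian vector $g'$. The vectors $u=(g'+g)/\sqrt2$ and $u'=(g'-g)/\sqrt2$ are independent standard Gaussians, and $e^{i\sqrt2\lambda y}=e_x(u)\overline{e_x(u')}$. Hence
\[
e^{i\sqrt2\lambda y}\,\overline{\phi_s(u_{\le a})}\,\phi_{s'}(u'_{\le a})
\]
has mean $S_{ss'}$ and second absolute moment $1$. Average over $(2k^2\ell)^2$ fresh measurements, and let $\widehat S$ be the Hermitian part of the result. Then $\E\|\widehat S-S\|_F\le1/(2k)$.

Let $V_a$ be spanned by the top $k$ eigenvectors of $\widehat S$, or let $V_a=W_a$ if $\dim W_a\le k$. The resulting bases can be evaluated recursively in $a$ at the stated cost. Let $Q$ project onto the orthogonal complement of $V_a$ in $W_a$. The $(k+1)$-st eigenvalue of $S$ is at most $1/k$, so Weyl's inequality gives $\|QSQ\|\le1/k+2\|\widehat S-S\|$. The trace bound gives $\|QSQ\|_F^2\le\|QSQ\|$. Therefore
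\begin{equation}\label{eq:QSQ}
\E\|QSQ\|_F\le\sqrt{2/k}=\sqrt2\cdot2^{-\ell}.
\end{equation}

Let $\Pi_a$ and $\Pi_a'$ project onto $V_a\otimes L^2(\gamma_{p-a})$ and $W_a\otimes L^2(\gamma_{p-a})$. These spaces are nested, so
\[
\|\Psi-\Pi_V\Psi\|^2=\sum_{a=1}^p\Big(\|(\Pi_{a-1}-\Pi'_a)\Psi\|^2+\|(\Pi_a'-\Pi_a)\Psi\|^2\Big).
\]
Let $I$ be the integral in \eqref{eq:subspace}. The squared moduli of the Hermite coefficients of $e_{x_a}$ are the Poisson probabilities with mean $\lambda^2x_a^2$. Their sum from index $\ell$ onward is at most $2^{-\ell}e^{\lambda^2x_a^2}$. By Jensen's inequality, the first term in each summand is at most $2^{-\ell}I$. For the second, we use $|\ip{e_{x_{>a}}}{e_{x'_{>a}}}|\le1$ and Cauchy--Schwarz:
\begin{align*}
\|(\Pi_a'-\Pi_a)\Psi\|^2&\le\iint|\chi(x)\chi(x')|\,|\ip{Qb(x)}{Qb(x')}|\,d\mu\,d\mu\\
&\le\Big(\int\frac{\chi^2}{\omega}\,d\mu\Big)\Big(\iint\omega(x)\omega(x')|\ip{Qb(x)}{Qb(x')}|^2d\mu\,d\mu\Big)^{1/2}\le I\,\|QSQ\|_F .
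\end{align*}
Together with \eqref{eq:QSQ}, this proves \eqref{eq:subspace}.
\end{IEEEproof}

\begin{remark}
The individual functions $e_x$ may all be far from $V$, and the discarded part of $S$ may carry almost all of its trace. Only the Frobenius norm of that part matters. This is why $\mu$ can be arbitrary.
\end{remark}

\section{The Local Moment Estimator}\label{sec:moments}

The factor $e^{\lambda^2\|x\|^2}$ in \eqref{eq:subspace} forces us to work near a known point $c$. Given $c$ and a scale $r$, write $\tilde x=(x-c)/r$. Let $\mathcal Q$ consist of the constant function $1$, the $p$ coordinate functions, and the squared norm.

\begin{thm}\label{thm:moments}
Let $\Lambda\ge1$ and $\eta\in(0,1/2)$. There is a function $w:\R^p\to[0,1]$, at least $1-\eta$ on the ball of radius $\Lambda$, and a procedure with the following properties. Given $c\in\R^p$, $r>0$, $G\in\R^{M\times p}$ and $z\in\R^M$, it uses $(p\Lambda2^M/\eta)^{O(\Lambda^2)}$ fresh measurements and operations. It returns estimates $\widehat F_q$ of
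\[
F_q=\int q(\tilde x)\,w(\tilde x)\,e^{-\|Gx-z\|^2/(2r^2)}\,d\mu(x),\qquad q\in\mathcal Q .
\]
There is a function $\err(c,r,G)$, not depending on $z$, such that
\[
\E\sum_{q\in\mathcal Q}|\widehat F_q-F_q|\le\err(c,r,G),
\]
and $\E_G\,\err(c,r,G)\le\eta$ for every fixed $(c,r)$ when $G$ is standard Gaussian.
\end{thm}
\begin{IEEEproof}
Replacing $y$ by $(y-\ip gc)/r$ and $z$ by $(z-Gc)/r$, we may assume $c=0$ and $r=1$. Put
\[
R=2\Lambda,\qquad \zeta=\frac{\eta}{20R^2(p+2)},\qquad\lambda_0^2=2M+4\log(1/\zeta).
\]

\emph{Step 1: the window.} Let $D$ be the least even integer with $D\ge8\log(1/\zeta)$. Define $s(x)=e^{-\|x\|^2/R^2}$ and
\[
w(x)=\P\{\mathrm{Bin}(D,s(x))\ge D/2\}=\sum_{l=1}^D\alpha_l\,s(x)^l .
\]
Expanding the binomial probabilities gives $\sum_l|\alpha_l|\le3^D$. If $\|x\|\le\Lambda$, then $s(x)>3/4$, and Hoeffding's inequality gives $1-w\le e^{-D/8}\le\eta$. If $t=\|x\|^2/R^2\ge4$, then $w\le(4e^{-t})^{D/2}\le e^{-tD/4}$ and $|q|\le R^2t$. Hence
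\begin{equation}\label{eq:window}
|q|w\le4R^2\ \text{ everywhere},\qquad|q|w\le4R^2\zeta\ \text{ for }\|x\|\ge2R .
\end{equation}

\emph{Step 2: one frequency scale.} Fix $\lambda\in(0,\lambda_0]$, and let $\Psi_q^\lambda(u)=\int qw\,e^{i\lambda\ip ux}d\mu$. Construct $V$ by Theorem~\ref{thm:subspace}, using the least $\ell$ with $2^\ell\ge3p\,e^{4R^2\lambda_0^2}/\zeta^2$. Apply \eqref{eq:subspace} to $\chi=qw\mathbf 1_{\{\|x\|<2R\}}$ and \eqref{eq:window} to the remainder. This gives
\[
\E\|\Psi^\lambda_q-\Pi_V\Psi_q^\lambda\|\le8R^2\zeta .
\]

We next estimate the projection. Fix $l$ and let $\beta=2l/R^2$. From a measurement $(g,y)$ and a fresh Gaussian vector $g'$, form the independent standard Gaussians
\[
u=\frac{\lambda g+\sqrt\beta\,g'}{\sqrt{\lambda^2+\beta}},\qquad u'=\frac{\sqrt\beta\,g-\lambda g'}{\sqrt{\lambda^2+\beta}} .
\]
Then $e^{i\sqrt{\lambda^2+\beta}\,y}=e^{i\lambda\ip ux}e^{i\sqrt\beta\ip{u'}x}$. For $q=1$, $x_a$ and $\|x\|^2$, respectively, let
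\[
H_q(u')=1,\qquad -iu'_a/\sqrt\beta,\qquad(p-\|u'\|^2)/\beta .
\]
Differentiating the Gaussian characteristic function gives $\E_{u'}[H_q(u')e^{i\sqrt\beta\ip{u'}x}]=q(x)s(x)^l$. Also $\E|H_q|^2\le pR^4$.

For each basis function $\phi$ of $V$, sum the statistics $e^{i\sqrt{\lambda^2+\beta}\,y}H_q(u')\overline{\phi(u)}$ over $l$ with weights $\alpha_l$. The sum is an unbiased estimator of $\ip{\Psi_q^\lambda}\phi$ with second moment at most $9^DpR^4$. Averaging over $\lceil4^\ell9^Dp/\zeta^2\rceil$ fresh measurements yields $\widehat\Psi^\lambda_q\in V$ with
\begin{equation}\label{eq:Psi}
\E\|\widehat\Psi_q^\lambda-\Psi_q^\lambda\|\le12R^2\zeta .
\end{equation}

\emph{Step 3: Fourier inversion.} For $\omega\sim\mathcal N(0,I_M)$,
\[
F_q=\E_\omega\Big[e^{-i\ip\omega z}\,\Psi_q^{\|\omega\|}\big(G^T\omega/\|\omega\|\big)\Big].
\]
Draw $\lceil\zeta^{-2}\rceil$ independent copies of $\omega$. For each, replace $\Psi_q^{\|\omega\|}$ by the estimate of Step 2 if $\|\omega\|\le\lambda_0$, and by zero otherwise. Let $\widehat F_q$ be the real part of the average.

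By \eqref{eq:window}, sampling $\omega$ contributes expected error at most $4R^2\zeta$. So does the truncation, since $\P\{\|\omega\|>\lambda_0\}\le\zeta$. The remaining expected error is at most
\[
\E\Big[\mathbf 1_{\{\|\omega\|\le\lambda_0\}}\big|\widehat\Psi_q^{\|\omega\|}-\Psi_q^{\|\omega\|}\big|\big(G^T\omega/\|\omega\|\big)\Big].
\]
This does not depend on $z$. Its average over $G$ is at most $12R^2\zeta$ by \eqref{eq:Psi}, because $G^T\omega/\|\omega\|$ is standard Gaussian for each $\omega$. Let $\err$ be the sum of these three bounds over $q$. Then $\E_G\,\err\le20R^2\zeta(p+2)=\eta$. The cost is polynomial in $p$, $M$, $2^\ell$, $3^D$ and $1/\zeta$, as claimed.
\end{IEEEproof}

Let $\widehat F_x\in\R^p$ collect the estimates for the coordinate functions. We write $\textsc{Posterior}(c,r,G,z)$ for the procedure that returns
\begin{equation}\label{eq:posterior}
\hat f=\widehat F_1,\qquad\hat v=c+r\widehat F_x/\hat f,\qquad\hat h=r^2\Big(\widehat F_{\|x\|^2}/\hat f-\|\widehat F_x/\hat f\|^2\Big),
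\end{equation}
with $\hat v$ projected onto the unit ball and $\hat h$ onto $[0,1]$. If $\hat f\le0$, it sets $\hat v=0$ and $\hat h=0$.

\section{K-means Clustering from One Measurement}\label{sec:kmeans}

\subsection{The Summary Algorithm}

The algorithm simulates $z_0,z_1,\dots$ by Lemma~\ref{lem:reject}. It stops when $f_j(z_j)$ becomes small and outputs an estimate of $(v_j,h_j)$.

By \eqref{eq:heavy}, $v_j$ would be a good base point $c$ for the next level. However, $v_j$ depends on $G$, and Theorem~\ref{thm:moments} requires $c$ to be independent of $G$. A run therefore borrows a nearby base point from an earlier run. If there is none, it stores its own point for later runs and is abandoned. A packing argument will show that this rarely happens.

For a sufficiently large absolute constant $A_0$, set
\[
M=\lceil A_0(\eps^{-2}\log\Gamma+\log p)\rceil,\quad B=2^M,\quad\tau=B^{-5},\quad N=B^7,\quad r_0=B^8,\quad L=\lceil\log_2(r_0/\rho)\rceil .
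\]
We use Theorem~\ref{thm:moments} with $\Lambda=2^{76}$ and $\eta=B^{-71}$. Since $L+1\le10M\Gamma$, we can choose $A_0$ so that $B$ exceeds any prescribed constant multiple of $\max\{p,K/\delta,1/\eps,L+1\}$, and so that
\begin{equation}\label{eq:union}
K(L+1)\Big(\frac{512}{\eps}\,e^{-M\eps^2/2^{20}}+\frac3B\Big)\le\frac\delta4 .
\end{equation}
Whenever a measurement is requested, the algorithm reads $(g_i,y_i)$ for an independent uniform index $i$.

\begin{algorithm}
\caption{Summary from one measurement per sample}\label{alg}
\begin{algorithmic}[1]
\State $Q_0,\dots,Q_{L-1}\gets\emptyset$
\For{each of $N$ runs}
\State draw a standard Gaussian $G\in\R^{M\times p}$, a uniform $U\in[1,2]$, and $z\sim\mathcal N(0,r_0^2I_M)$
\State $j\gets0$; \ $(\hat f,\hat v,\hat h)\gets\textsc{Posterior}(0,r_0,G,z)$
\While{$j<L$ and $\hat f\ge\tau U$}
\State choose $c\in Q_j$ with $\|c-\hat v\|\le2^{24}r_j$; if there is none, add $\hat v$ to $Q_j$ and abandon the run
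\Repeat\ (abandon the run after $N$ rejections)
\State draw $\xi\sim\mathcal N(0,I_M)$ and a uniform $u\in[0,1]$; \ $z'\gets z+\sqrt3\,r_{j+1}\xi$
\State $(\hat f,\hat v,\hat h)\gets\textsc{Posterior}(c,r_{j+1},G,z')$
\Until{$u\le\hat f$}
\State $z\gets z'$; \ $j\gets j+1$
\EndWhile
\State append $(\hat v,\hat h)$ to the output list
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
There is an absolute constant $A$ such that the following holds. Let $x_1,\dots,x_n$ be any points of the unit ball of $\R^p$, with
\[
n\ge n_0:=p^A\,\Gamma^{A/\eps^2}.
\]
Algorithm~\ref{alg} performs at most $n_0$ operations, and with probability at least $0.9$ its output is a $(K,\eps,\delta,\rho)$-summary.
\end{thm}
\begin{IEEEproof}
There are at most $N(1+LN)\le B^{15}$ calls to \textsc{Posterior}. Since $\Lambda$ is an absolute constant, the numbers of measurements and operations are bounded by some $T=B^{O(1)}$. Choose $A$ so that $n_0\ge100T^2$. The indices read are then distinct with probability at least $0.99$, and distinct indices carry independent Gaussian vectors. At a cost of $0.01$ in probability, we may therefore assume that the algorithm receives independent measurements of $\mu$. All other exceptional events below have total probability $O(M/B)$, which is less than $0.01$.

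\emph{Step 1: all calls are accurate.} At most $N$ pairs $(c,r)$ are available during a run. They are determined by earlier runs, so they are independent of the current $G$. Conditionally on the past, a call violates
\begin{equation}\label{eq:call}
\sum_q|\widehat F_q-F_q|\le B^{-48}
\end{equation}
with probability at most $B^{48}\sum_{(c,r)}\err(c,r,G)$, where the sum is over the available pairs. This bound has expectation at most $B^{48}N\eta=B^{-16}$. So all calls satisfy \eqref{eq:call} with probability at least $1-1/B$.

\emph{Step 2: exact runs.} To each run we attach an \emph{exact run}. It uses the same $G$, the same $U$, and the same variables $(\xi,u)$, indexed by level and proposal number. It starts from a $z_0$ with the law of Section~\ref{sec:prelim}. It generates all of $z_1,\dots,z_L$ by Lemma~\ref{lem:reject}, using the true $f_j$ and as many proposals as needed.

The laws of $(G,Gx+r_0\xi)$ and $(G,r_0\xi)$ are within total variation distance $\E\|Gx\|/(2r_0)\le\sqrt M/(2r_0)$. We couple the starting points separately in each run, so that they agree in all runs with probability at least $1-M/B$. The exact runs are independent and identically distributed.

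With probability $1-O(1/B)$, the following hold in every exact run, at every level $j$, and for each of the first $N$ proposals $(z',u)$ at each level $j<L$.
\begin{itemize}
\item[(a)] $\int\|x-v_j\|^M\kappa_j(x,z_j)\,d\mu\le(2^{16}r_j)^M$ and $\int\|x-v_j\|^M\kappa_{j+1}(x,z')\,d\mu\le(2^{16}r_{j+1})^M$.
\item[(b)] $f_0(z_0)\ge B^{-15}$. If $j<L$ and $f_j(z_j)\ge\tau$, then one of the first $N$ proposals is accepted and $f_{j+1}(z_{j+1})\ge B^{-15}$.
\item[(c)] $|f_j(z_j)-\tau U|>B^{-47}$ and $|f_{j+1}(z')-u|>B^{-47}$.
\end{itemize}
Indeed, (a) and (c) consist of $O(B^{15})$ inequalities. Each one in (a) fails with probability at most $B^{-16}$, by \eqref{eq:heavy}, \eqref{eq:conv} and Markov's inequality. Each one in (c) fails with probability at most $2B^{-42}$, because $U$ and $u$ are uniform and independent of the values they are compared with. The first part of (b) fails with probability at most $2B^{-8}$ per run, by \eqref{eq:light} with $c=0$. By Lemma~\ref{lem:reject}, the second part fails with probability at most $e^{-B}+B^{-9}$ for each of the at most $B^8$ pairs of a run and a level.

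Assume from now on that these events and \eqref{eq:call} hold.

\emph{Step 3: each run follows its exact run.} We show by induction that a run which reaches level $j$ has $z=z_j$ and
\begin{equation}\label{eq:track}
|\hat f-f_j(z_j)|\le B^{-47},\qquad\|\hat v-v_j\|\le r_j/B,\qquad|\hat h-h_j|\le r_j^2/B .
\end{equation}
Consider a call with kernel $\kappa(x)=e^{-\|Gx-z\|^2/(2r^2)}$, and suppose that
\begin{equation}\label{eq:local}
\int\|\tilde x\|^M\kappa\,d\mu\le2^{26M}.
\end{equation}
Let $F_q^*=\int q(\tilde x)\kappa\,d\mu$ be the moments without the window. On the ball of radius $\Lambda$ we have $|q|\le\Lambda^2$ and $1-w\le\eta$. Outside it, $|q(\tilde x)|\le\Lambda^2(\|\tilde x\|/\Lambda)^M$. Hence $|F_q-F_q^*|\le\Lambda^2(\eta+B^{-50})$. With \eqref{eq:call}, this gives
\[
\sum_q|\widehat F_q-F_q^*|\le B^{-47}.
\]
By \eqref{eq:local}, $\|F_x^*\|$ and $F^*_{\|x\|^2}$ are $O(1)$. If also $F_1^*\ge B^{-15}$, then the ratios in \eqref{eq:posterior} have size $O(B^{15})$ and error $O(B^{-17})$. In that case $\hat v$ and $\hat h$ are within $O(rB^{-17})$ and $O(r^2B^{-2})$ of the mean and total variance of $\kappa\mu/F_1^*$.

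The first call satisfies \eqref{eq:local} because $\|\tilde x\|\le1$. With (b), this proves \eqref{eq:track} for $j=0$. Now assume the claim at level $j$. By (c), the test $\hat f\ge\tau U$ agrees with the test $f_j(z_j)\ge\tau U$. If the run continues with a base point $c$, then $f_j(z_j)\ge\tau$ and $\|c-v_j\|\le(2^{25}+2)r_{j+1}$. By (a) and Minkowski's inequality, every call at this level satisfies \eqref{eq:local}. By (c), every acceptance decision agrees with the exact one. By (b), a proposal is accepted in time and has $F_1^*\ge B^{-15}$. This proves the claim at level $j+1$.

\emph{Step 4: few runs are abandoned.} By Step 3, a run is abandoned only when it adds a point $\hat v$ to some $Q_j$. At that moment the measure $\kappa_j(\cdot,z_j)\mu$ has mass at least $\tau$. By (a), at most $B^{-6}\le\tau/2$ of this mass lies farther than $2^{22}r_j$ from $v_j$. Since $\kappa_j\le1$, the ball of radius $2^{23}r_j$ around $\hat v$ has $\mu$-measure at least $\tau/2$. These balls are disjoint for distinct points of $Q_j$, so $|Q_j|\le2/\tau$. The fraction of abandoned runs is at most $2L/(\tau N)\le2/B\le\delta/4$.

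\emph{Step 5: one set of centers.} In an exact run, let $\sigma$ be the first level $j$ with $f_j(z_j)<\tau U$, or $\sigma=L$ if there is none. Fix $C$, and define
\[
d_0=d(v_\sigma,C)+h_\sigma,\qquad d^\pm=d_0\pm\tfrac3B\,(d_0+r_\sigma^2).
\]
If the run is not abandoned, then by \eqref{eq:track} its output satisfies
\begin{equation}\label{eq:sandwich}
d^-\le d(\hat v,C)+\hat h\le d^+ .
\end{equation}

We now study the unconditional law of $d^\pm$. An exact run has the law of the process in Section~\ref{sec:prelim}, so we may realize it together with the hidden sample $x$. Apply \eqref{eq:dist} with $a=\eps/128$ and \eqref{eq:light} with $\theta=2\tau$ to all $c\in C$ and all levels. By \eqref{eq:union}, with probability at least $1-\delta/4$,
\[
|d_0-d(x,C)|\le\tfrac\eps{16}\big(d(x,C)+r_\sigma^2\big),\qquad r_\sigma^2\le\max\{d(x,C),\rho^2\}.
\]
The second inequality holds because either $\sigma=L$ or $f_\sigma(z_\sigma)<2\tau$. On this event, $|d^\pm-d(x,C)|\le\frac\eps8(2d(x,C)+\rho^2)$. Consequently, for all $t\ge0$,
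\begin{equation}\label{eq:pop}
\begin{aligned}
\mu\{d(x,C)\le t\}&\le\P\{d^+\le(1+\eps)t+\rho^2\}+\delta/4,\\
\P\{d^-\le t\}&\le\mu\{d(x,C)\le(1+\eps)t+\rho^2\}+\delta/4 .
\end{aligned}
\end{equation}

\emph{Step 6: all sets of centers.} Each event $\{d^\pm\le t\}$ says that $(v_\sigma,\|v_\sigma\|^2+h_\sigma,r_\sigma^2)\in\R^{p+2}$ lies in a union of at most $K$ halfspaces. By Theorem~\ref{thm:vc}, the largest difference between the probability of such an event and its frequency among the $N$ exact runs has expectation $O(B^{-2})$. With probability $1-O(1/B)$ it is at most $\delta/4$. Deleting the abandoned runs changes every frequency by at most $\delta/4$. Now \eqref{eq:sandwich} and \eqref{eq:pop} give \eqref{eq:summary} for all $C$ and $t$ simultaneously.
\end{IEEEproof}

\subsection{Guarantees for the Cluster Centers}

For $a\in[0,1]$, let $J^a(C)$ be the cost after discarding the fraction $a$ of the data farthest from $C$. That is, $J^a(C)=\int_0^{1-a}t_\mu(u)\,du$, where $t_\mu$ is the quantile function of $d(x,C)$. Define $t_\nu$ and $J_\nu^a$ in the same way from $d(v,C)+h$.

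\begin{cor}\label{cor:kmeans}
On the event of Theorem~\ref{thm:main}, the following hold for every $\alpha\ge1$.
\begin{enumerate}
\item Take $\rho^2=\delta$. If $\widehat C$ is an $\alpha$-approximate K-means solution for the points $v$ of the summary, with its centers projected onto the unit ball, then
\[
J(\widehat C)\le\alpha\big((1+\eps)^2\OPT+14\delta\big).
\]
\item For any $\rho$, if $\widehat C$ minimizes $J_\nu^\delta$ within a factor $\alpha$, then
\[
J^{2\delta}(\widehat C)\le\alpha\big((1+\eps)^2\OPT+3\rho^2\big).
\]
\end{enumerate}
\end{cor}
\begin{IEEEproof}
By \eqref{eq:summary}, $t_\mu(u)\le(1+\eps)t_\nu(u+\delta)+\rho^2$ for $0<u<1-\delta$, and likewise with $\mu$ and $\nu$ exchanged. Integration gives
\[
J^{a+\delta}\le(1+\eps)J_\nu^a+\rho^2,\qquad J_\nu^{a+\delta}\le(1+\eps)J^a+\rho^2 .
\]
For part 2, apply the first inequality to $\widehat C$ with $a=\delta$, and the second to an optimal set with $a=0$. For part 1, take $a=0$ in both. For centers in the unit ball, $J\le J^\delta+4\delta$ and $J^0_\nu\le J_\nu^\delta+5\delta$. Finally, $J_\nu^0$ is the K-means cost of the points $v$ plus a nonnegative constant, so $\widehat C$ minimizes it within a factor $\alpha$.
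\end{IEEEproof}

If $\OPT\ge s$, the choice $\delta=\eps s$ makes the bound in part 1 purely multiplicative. Some slack of this kind is necessary. If $n-1$ samples are zero and one is an unknown unit vector, then $\OPT=0$ for $K=2$, but one measurement does not determine that vector. Taking square roots of the quantiles gives the analogous results for K-median.

\begin{remark}[Fixed preconditioners]
One may instead apply a single Gaussian matrix with $n_0$ rows to all samples and keep one uniformly chosen entry of each. The samples read by the algorithm use distinct rows with probability at least $0.99$, so the same proof applies. With a shared \emph{square} orthonormal preconditioner $O$, one entry is not enough. Let $x_i=\pm v$ with independent signs and a uniformly random unit vector $v$. For every $n$, the observations are independent of the signs of the entries of $Ov$.
\end{remark}

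\begin{remark}[Assignments]
The algorithm does not label individual samples. If labels are wanted in the same pass, one can record $O(\eps^{-2}\log(K/\delta))$ further Gaussian measurements of each sample. They are independent of $\widehat C$, so by Theorem~\ref{thm:gauss} they identify a $(1+\eps)$-nearest center for each sample with probability $1-\delta$.
\end{remark}

\section{The Tradeoff between Measurements and Samples}\label{sec:lower}

A \emph{data-oblivious linear scheme} draws matrices $\Omega_1,\dots,\Omega_n\in\R^{m\times p}$ from any joint distribution that does not depend on the data. Its decoder is an arbitrary randomized function of the pairs $(\Omega_i,\Omega_ix_i)$ and returns $K$ centers.

\begin{thm}\label{thm:lower}
For every $\beta\in(0,1)$ there are constants $a_\beta,A_\beta,\eps_\beta>0$ with the following property. Let $\eps<\eps_\beta$, $K\ge\eps^{-A_\beta}$, $p=3K$ and $n\ge K^3$, and suppose that
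\[
m+\log n\le a_\beta\,\eps^{-2+\beta}\log K .
\]
Then for every data-oblivious linear scheme there is a data set in the unit ball, with $\OPT\ge K^{-3}$, on which $J(\widehat C)>(1+\eps)\OPT$ with probability at least $1/3$.
\end{thm}
\begin{IEEEproof}
The proof encodes a Boolean formula of high approximate degree as a distance to $K-1$ fixed points. It is given in Appendix~\ref{app:lower}.
\end{IEEEproof}

On this same class of data sets, Corollary~\ref{cor:kmeans} with $\alpha=1$ gives a $(1+\eps)$-approximation with $m=1$ and $\log n=O(\eps^{-2}\log K)$. So one measurement per sample nearly minimizes $m+\log n$ among all data-oblivious linear schemes.

\section{Conclusions}

Compressing every sample independently lets the size of a data set replace the number of measurements for K-means, as it does for the mean. One Gaussian measurement per sample preserves the distribution of distances to every set of $K$ centers. The number of samples required is polynomial for fixed $\eps$, and its exponent is $\eps^{-2+o(1)}$.

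We have not determined the $\eps^{o(1)}$ factor or the best dependence on $p$. It also remains open whether two entries per sample suffice after a single square preconditioner, and whether a decoder with moderate constants exists.

\appendices
\setcounter{thm}{0}
\renewcommand{\thethm}{\Alph{section}\arabic{thm}}

\section{Results Used in the Proofs}

\begin{thm}[Gaussian estimates \cite{Wain}]\label{thm:gauss}
For $s\in(0,1)$ and $t>0$,
\[
\P\{|\chi_M^2/M-1|>s\}\le2e^{-Ms^2/8},\qquad\P\{\chi^2_M>t\}\le2^{M/2}e^{-t/4}.
\]
For $M>4$, the variable $M/\chi^2_M$ has mean $M/(M-2)$ and second moment $M^2/((M-2)(M-4))$. For $m\le k$, the least singular value of an $m\times k$ standard Gaussian matrix is at least $\sqrt k-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$.
\end{thm}

\begin{thm}[Uniform convergence \cite{BEHW,Ver}]\label{thm:vc}
Unions of at most $K$ halfspaces in $\R^k$ form a class of VC dimension $O(kK\log2K)$. For $N$ independent draws from any distribution, the supremum over this class of the absolute difference between frequency and probability has expectation $O(\sqrt{kK\log(2K)/N})$.
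\end{thm}

\begin{thm}[Sherstov {\cite[Thm.~1.1]{She}}]\label{thm:sherstov}
For every $\beta\in(0,1)$ there are constants $w$ and $a>0$ with the following property. For all large $D$, some DNF formula $f:\{0,1\}^D\to\{0,1\}$ of width at most $w$ cannot be approximated pointwise within $1/3$ by a polynomial of degree less than $\ell=\lceil aD^{1-\beta/2}\rceil$.
\end{thm}

By linear programming duality, there is then a function $\varphi$ on $\{0,1\}^D$, orthogonal to all polynomials of degree less than $\ell$, with $\ip\varphi f>\|\varphi\|_1/3$. Normalize it so that $\|\varphi\|_1=2$. Its positive and negative parts are probability distributions $P_1$ and $P_0$, and
\begin{equation}\label{eq:dual}
\E_{P_1}f-\E_{P_0}f>2/3 .
\end{equation}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Constants in this proof may depend on $\beta$. Let $D=\lfloor c_1/\eps^2\rfloor$ for a small constant $c_1$, and take $f,w,\ell,\varphi,P_0,P_1$ as above. Then $\ell=\Omega(\eps^{-2+\beta})$. Taking $\eps_\beta$ small, we have $\ell\ge3$ and $D\ge\max\{w,4\}$. By splitting terms, we may assume that each term of $f$ has exactly $w$ literals, on distinct variables.

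Put $N=\lfloor K^{1/(2w)}\rfloor$. For large $A_\beta$ we have $N\ge D^2$, $2(2DN)^w+3\le K$ and $m+\log n\le K/100$. Also $K^{-1/2}$ is as small a multiple of $D^{-1/2}$ as we wish.

\subsection{The data sets}

Use orthonormal vectors $e_0$, $e_*$ and $e_{a,b,i}$, for $a\in[D]$, $b\in\{0,1\}$ and $i\in[N]$. Reserve $K$ further coordinates for noise and $K$ for padding. A \emph{cloud point of type $s\in\{0,1\}$} is $u+\xi$, where
\[
u=D^{-1/2}\sum_{a=1}^De_{a,b_a,i_a}.
\]
Here $b\sim P_s$, the indices $i_a$ are uniform in $[N]$, and $\xi\sim\mathcal N(0,I_K/K)$ lies in the noise coordinates. All of these are independent.

For each term $\bigwedge_{a\in T}\{b_a=b_a^*\}$ of $f$ and each choice of indices $(i_a^*)_{a\in T}$, create the \emph{anchor} $10e_0+\sum_{a\in T}e_{a,b_a^*,i_a^*}$. Add the anchor $(100+w-2(w-1)/\sqrt D)^{1/2}e_0$. The squared distance from a cloud point to its nearest anchor is exactly
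\begin{equation}\label{eq:anchor}
\|\xi\|^2+101+w-2\big(w-1+f(b)\big)/\sqrt D .
\end{equation}
Let $\alpha_s$ be the mean of \eqref{eq:anchor} for type $s$. By \eqref{eq:dual}, $\alpha_0-\alpha_1>4/(3\sqrt D)$. The two types have the same mean and $\|u\|=1$, so they have the same total variance $V\le2$.

Let $H=2\sqrt{105+w}$. Make two copies of the anchors, translated by $\pm He_*$. Add anchors equal to $H$ times distinct padding vectors until there are $K-1$ anchors in total. They are at mutual distance at least $1$.

Let $n'=\lfloor n/K^2\rfloor\ge K$. Under hypothesis $s$, the data contain $n'$ independent cloud points of type $s$ translated by $He_*$, and $n'$ of type $1-s$ translated by $-He_*$. The other samples are spread evenly over the anchors, so each anchor occurs at least $Kn'/2$ times.

By Theorem~\ref{thm:gauss} and Chebyshev's inequality, the following event has probability at least $0.99$. All noise vectors have norm at most $2$. In each cloud, the empirical variance and the average of \eqref{eq:anchor} are within $O(K^{-1/2})$ of their population values. We work on this event in the next subsection.

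\subsection{A good clustering reveals the hypothesis}

Taking all anchors and the centroid of the type 0 cloud as centers gives total cost at most
\begin{equation}\label{eq:good}
n'\big(V+\alpha_1+O(K^{-1/2})\big).
\end{equation}
A $(1+\eps)$-approximate solution therefore has total cost $O(n')$. So it has a separate center within $O(K^{-1/2})$ of each anchor. One center $c^*$ remains. Call a cloud \emph{near} or \emph{far} according to the sign of $\ip{c^*}{e_*}$, breaking a tie arbitrarily.

The points of the far cloud are at distance at least $H$ from $c^*$ and from all anchors outside their own copy. If this cloud has type $s'$, it costs at least $n'(\alpha_{s'}-O(K^{-1/2}))$.

The near cloud has diameter less than $5$, and its points are at distance at least $9$ from all centers other than $c^*$. Either all its points are at distance at least $3$ from $c^*$, or $c^*$ is the nearest center for all of them. In both cases it costs at least $n'(V-O(K^{-1/2}))$.

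If the far cloud had type 0, the total would exceed $1+\eps$ times \eqref{eq:good}, provided $c_1$ is small. So the sign of $\ip{c^*}{e_*}$ determines $s$. The same estimates show that the optimal total cost is at least $n'$. After division by $2H$, the data lie in the unit ball and $\OPT\ge n'/(4H^2n)\ge K^{-3}$.

\subsection{The measurements do not reveal the hypothesis}

Let $\psi_s$ be the characteristic function of $u$ for type $s$. Let $g$ be standard Gaussian, $\lambda\ge0$ and $\theta=e^{-\lambda^2/D}$. Averaging over $g$ and the indices gives
\[
\E|\psi_1(\lambda g)-\psi_0(\lambda g)|^2=\sum_{b,b'}\varphi(b)\varphi(b')\prod_{a=1}^D\Big(\theta+\frac{1-\theta}N\mathbf 1_{\{b_a=b_a'\}}\Big).
\]
Each factor equals $\theta_0+\theta_1(-1)^{b_a+b_a'}$, where $\theta_1=(1-\theta)/(2N)$ and $\theta_0=\theta+\theta_1\le1$. Characters of degree less than $\ell$ are orthogonal to $\varphi$. So the right-hand side equals
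\begin{equation}\label{eq:char}
\sum_{S\subset[D],\,|S|\ge\ell}\theta_0^{D-|S|}\theta_1^{|S|}\Big(\sum_b\varphi(b)(-1)^{\sum_{a\in S}b_a}\Big)^2\le8\Big(\frac D{2N}\Big)^\ell\le N^{-\ell/2},
\end{equation}
uniformly in $\lambda$.

Let $G$ be an $m\times p$ standard Gaussian matrix. We bound the expected total variation distance, given $G$, between the laws of $G(u+\xi)$ for the two types. By Theorem~\ref{thm:gauss}, except with probability $e^{-K/32}$, the conditional covariance of $G\xi$ is at least $I_m/4$. The distance can then only increase if $G\xi$ is replaced by independent $\mathcal N(0,I_m/4)$ noise. Let $\Delta_G$ be the difference of the two resulting densities.

Plancherel's identity and \eqref{eq:char} give $\E\int\Delta_G^2\le\pi^{-m/2}N^{-\ell/2}$. Averaged over $G$, each of the two laws is $\mathcal N(0,\frac54I_m)$, so $\E\int|\Delta_G|e^{\|z\|^2/5}dz\le2\cdot2^{m/2}$. By H\"older's inequality,
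\[
\E\int|\Delta_G|\le\Big(\E\int\Delta_G^2\Big)^{1/4}\Big(\E\int|\Delta_G|e^{\|z\|^2/5}\Big)^{1/2}\Big(\int e^{-2\|z\|^2/5}\Big)^{1/4}\le\sqrt2\cdot10^{m/8}N^{-\ell/8}.
\]
Hence the expected distance is at most $2^mN^{-\ell/8}+e^{-K/32}$.

Now consider any scheme. By adding rows, we may assume that every $\Omega_i$ has rank $m$. Apply one uniformly random rotation $O$ to the whole data set, and reveal $O$. Given $O$ and the $\Omega_i$, the observations are independent, and the anchors give the same observations under both hypotheses. For a cloud point, the distance between the two laws depends only on the row space of $\Omega_iO$. This is a uniformly random $m$-dimensional subspace, as is the row space of $G$. By subadditivity, the total variation distance between the two experiments is at most
\[
n\big(2^mN^{-\ell/8}+e^{-K/32}\big).
\]
Since $\ell\log N=\Omega(\eps^{-2+\beta}\log K)$, this is at most $0.01$ when $a_\beta$ is small. No test can then identify $s$ with average probability above $0.505$. A decoder that succeeded with probability greater than $2/3$ on every admissible data set would identify $s$ with probability at least $0.99\cdot2/3$. This contradiction proves the theorem.

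\end{document}
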